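# A NOTE ON THE PRICE OF SEPARATE MODEL FITS IN $L^1$ REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This note studies fixed design regression estimates that choose a fit in each model separately and then select, or linearly combine, the fits. For Gaussian errors, and in the worst case over the models, no such estimate attains the leading constant 3 in the usual $L^1$ oracle inequality, although a joint minimization does. For nested models, the constant $3+\eta$ costs a factor of exact order $1/\eta$ in the remainder. For non-nested models, the best constant is 5. Both lower bounds hold for linear models. We also show that the exact worst-case constant of the penalized minimum distance estimate of Bunea and Wegkamp is $3+3\sqrt2$.

## 1. INTRODUCTION

The minimum distance method of Yatracos (1985), developed by Devroye and Lugosi (2001), was brought to regression by Hengartner and Wegkamp (2001). Given a class $\mathcal G$, it produces an estimate $\hat g\in\mathcal G$ of the regression function $g_0$ such that, in the $L^1$ norm,

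$$\mathbb E\|\hat g-g_0\|\le 3\inf_{g\in\mathcal G}\|g-g_0\|+\text{remainder},$$

where the remainder reflects the complexity of $\mathcal G$. The same constant appears in Goldenshluger (2009) for the white noise model and in Baraud and Maillard (2025) for heavy-tailed errors.

For a single class, the constant 3 is well understood. In density estimation, Bousquet, Kane and Moran (2019) showed that it is optimal for estimates with values in a finite class, whereas unrestricted estimates can reach 2. Aamand, Aliakbarpour, Chen and Silwal (2026) corrected the proof of the lower bound and extended it to mixtures. Li, Han and Jun (2026) proved that 3 is optimal for regression estimates with values in the class, under the population $L^1$ loss.

Bunea and Wegkamp (2003) treated a nested sequence of classes in two stages. They compute a minimum distance estimate in each class and then select one by a penalized comparison. Each stage contributes a factor 3 to their bound, which gives 9. Aamand et al. (2026) meet the same product when a selection is repeated. We ask how much of this loss is real, and whether it can be avoided by a better way of fitting or of combining the fits. For squared $L^2$ loss and linear models, separate fitting costs nothing in the leading constant: Leung and Barron (2006) obtain the constant 1 by averaging least squares fits.

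We show that $L^1$ is different. For Gaussian errors, we prove lower bounds for *every* procedure that chooses a fit in each model without reference to the other models and then forms a data-dependent linear combination of the fits. Already for two nested linear spaces, the constant $3+\eta$ forces the remainder up by a factor of order $1/\eta$, so that 3 is out of reach. Lepski's (1990) method attains this trade-off. Without nestedness the optimal constant is 5. In both settings, a joint minimization over the same models attains 3.

We also determine the worst-case constant of the estimate of Bunea and Wegkamp for every multiple of their penalty. For their own choice it is $3+3\sqrt2\approx7.24$, and no multiple brings it below 7. To our knowledge, neither these constants nor the gap between separate and joint fitting were known.

Section 2 describes the procedures and states the results. Section 3 contains the proofs.

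## 2. TWO-STAGE ESTIMATION

**Preliminaries.** We observe

$$Y_i=g_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at distinct deterministic points $x_i$, and we identify functions with vectors in $\mathbb R^n$. The errors are independent and symmetric, with $\mathbb E\varepsilon_i^2\le\sigma^2$ and $\mathbb E\varepsilon_i^4\le\tau_4$, and $\sigma>0$ is known. By *Gaussian errors* we mean i.i.d. $N(0,\sigma^2)$ errors. Write

$$\|f\|=\frac1n\sum_{i=1}^n|f(x_i)|,\qquad \langle f,g\rangle=\frac1n\sum_{i=1}^nf(x_i)g(x_i),\qquad \rho_n=\frac{2\sigma+\sqrt{\tau_4}/\sigma}{\sqrt n}.$$

For Gaussian errors, we take $\tau_4=3\sigma^4$, so that $\rho_n\le4\sigma/\sqrt n$.

The complexity of a class $\mathcal G$ is measured by the cardinality of

$$S(\mathcal G)=\{\operatorname{sgn}(f-g):f,g\in\mathcal G\}\subset\{-1,0,1\}^n .$$

This is the empirical shatter coefficient of Bunea and Wegkamp (2003), where we also count sign vectors with zero entries. For a finite or infinite sequence of models $\mathcal G_1\subset\mathcal G_2\subset\cdots$, put

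$$b_k=\inf_{g\in\mathcal G_k}\|g-g_0\|,\qquad r_k=\sigma\sqrt{\frac{2\{\log|S(\mathcal G_k)|+2\log k\}}{n}} .$$

We are interested in the constants $C,K\ge0$ for which

$$\mathbb E\|\hat g-g_0\|\le\inf_k\Big\{C\,b_k+K\Big(r_k+\frac{\sigma}{\sqrt n}\Big)\Big\}.\tag{2.1}$$

Define

$$D(g,f)=|\langle Y-g,\operatorname{sgn}(g-f)\rangle|,\qquad T_k(g)=\sup_{f\in\mathcal G_k}D(g,f).$$

The minimum distance estimate $\hat g_k$ of Hengartner and Wegkamp (2001) minimizes $T_k$ over $\mathcal G_k$. We assume that minimizers exist and that all estimates are measurable. Minimizing to within $\sigma/\sqrt n$ would only change $K$ in the upper bounds.

**Model selection.** We call an estimate *two-stage* if it has the following form.

*Step 1.* For each $k$, compute a fit $\hat f_k\in\mathcal G_k$ from $k$, $\mathcal G_k$ and $Y$, without using the other models.

*Step 2.* Compute real weights $t_k$ from the data, the fits and all the models, and set $\hat g=\sum_kt_k\hat f_k$.

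Both steps are otherwise arbitrary. They may use $\sigma$, the design and auxiliary randomization. Selection, exponential weighting and stacking are examples of Step 2.

We first record two benchmarks. The *joint estimate* is the function $g$ in a pair $(m,g)$, $g\in\mathcal G_m$, that minimizes

$$U(m,g)=\sup_k\{T_k(g)-r_k\}+r_m .$$

It applies the penalized comparison of Bunea and Wegkamp to all functions in the models, and it is not two-stage. *Lepski's estimate* with parameter $0<\eta\le1$ is the two-stage estimate $\hat g_{\hat k}$, where

$$\hat k=\min\{k:\ \|\hat g_k-\hat g_j\|\le(4+8/\eta)\,r_j\ \text{ for all }j>k\}.$$

**Theorem 2.1.** *Let the models be nested. The joint estimate satisfies*

$$\mathbb E\|\hat g-g_0\|\le\inf_k\{3b_k+4r_k\}+2\rho_n,$$

*and Lepski's estimate satisfies*

$$\mathbb E\|\hat g-g_0\|\le\inf_k\{(3+\eta)b_k+(6+8/\eta)r_k\}+3\rho_n .$$

For Gaussian errors, this gives (2.1) with $(C,K)=(3,8)$ and $(C,K)=(3+\eta,14/\eta)$, respectively. Our main result is that no two-stage estimate can close this gap.

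**Theorem 2.2.** *Let the errors be Gaussian, let $M\ge200$ be an integer, and let $n\ge M^{24}$. Suppose that a two-stage estimate satisfies (2.1) with $C\le3+1/M$, for all $g_0$ and all pairs of linear spaces $\mathcal G_1\subset\mathcal G_2$. Then*

$$K\ge M/15000 .$$

Hence, among two-stage estimates, the smallest $K$ that is valid for all $n$ with $C=3+\eta$ is of exact order $1/\eta$ as $\eta\to0$. For $C=3$, the factor $K$ must grow at least like $n^{1/24}$.

Without nestedness, the leading constant itself increases. For arbitrary classes $\mathcal G_1,\dots,\mathcal G_N$, let $S=S(\bigcup_k\mathcal G_k)$ and $r=\sigma\sqrt{2\log|S|/n}$, and consider the inequality

$$\mathbb E\|\hat g-g_0\|\le C\min_kb_k+K\Big(r+\frac\sigma{\sqrt n}\Big).\tag{2.2}$$

The minimum distance estimate over the union satisfies it with $C=3$.

**Theorem 2.3.** *(i) If $\hat k$ minimizes $\max_{s\in S}|\langle Y-\hat g_k,s\rangle|$, then*

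$$\mathbb E\|\hat g_{\hat k}-g_0\|\le5\min_kb_k+4r+4\rho_n .$$

*(ii) Let the errors be Gaussian. If a two-stage estimate satisfies (2.2) with fixed $C$ and $K$, for all $n$, all $g_0$ and all finite families of linear spaces, then $C\ge5$.*

**The penalized minimum distance estimate.** We return to nested models. For $a>0$, let $\hat g=\hat g_{\hat k}$, where $\hat k$ minimizes

$$\operatorname{crit}(m)=\sup_k\{D(\hat g_m,\hat g_k)-a\,r_k\}+a\,r_m .$$

The estimate of Bunea and Wegkamp (2003) is the case $a=\sqrt2$. Define

$$C(a)=\begin{cases}\infty&\text{if }0<a<1,\\ 3+6/a&\text{if }1\le a\le3/2,\\ 7&\text{if }a\ge3/2.\end{cases}$$

**Theorem 2.4.** *(i) If $a\ge1$, then*

$$\mathbb E\|\hat g-g_0\|\le\inf_k\{C(a)\,b_k+(8+2a)r_k\}+8\rho_n .$$

*(ii) Let the errors be Gaussian. For all $a>0$, $C<C(a)$ and $K<\infty$, there exist $n$, $g_0$ and a nested sequence of finite classes for which (2.1) fails, however ties are broken.*

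*Remark.* The exact constant for the original penalty is thus $C(\sqrt2)=3+3\sqrt2$. The value 9 occurs only at the minimal penalty $a=1$. Minimal penalties were found by Birgé and Massart (2007) for least squares, and by Lacour and Massart (2016) for the Goldenshluger–Lepski method.

*Remark.* A linear space has $|S(\mathcal G)|\ge3^{\dim\mathcal G}$. Theorem 2.2 therefore remains true if $r_k$ is replaced by the smaller quantity $\sigma\sqrt{\dim\mathcal G_k/n}$.

*Remark.* The lower bounds concern the worst case over the models, and particular sequences may allow better constants. We do not claim that the exponent $1/24$ is sharp, or that Theorem 2.4(ii) holds for linear spaces.

## 3. PROOFS

**Upper bounds.** Let

$$\Delta=\sup_k\Big(\max_{s\in S(\mathcal G_k)}|\langle\varepsilon,s\rangle|-r_k\Big)_+ .$$

**Lemma 3.1.** $\mathbb E\Delta\le\rho_n$.

*Proof.* Put $\hat\sigma^2=n^{-1}\sum_i\varepsilon_i^2$ and

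$$\Gamma=\sup_k\Big(\max_{s\in S(\mathcal G_k)}\langle\varepsilon,s\rangle/\hat\sigma-r_k/\sigma\Big)_+,$$

with $\Gamma=0$ if $\hat\sigma=0$. Condition on $|\varepsilon_1|,\dots,|\varepsilon_n|$. By symmetry, Hoeffding's inequality and the union bound, the conditional probability of $\{\Gamma>t\}$ is at most $\sum_kk^{-2}e^{-nt^2/2}$. The conditional mean of $\Gamma^2$ is therefore at most $2\{1+\log(\pi^2/6)\}/n\le4/n$, and so $\mathbb E\hat\sigma\Gamma\le2\sigma/\sqrt n$.

The set $S(\mathcal G_k)$ is symmetric and $|\langle\varepsilon,s\rangle|\le\hat\sigma$. Hence, for $s\in S(\mathcal G_k)$,

$$|\langle\varepsilon,s\rangle|\le\hat\sigma\min(r_k/\sigma,1)+\hat\sigma\Gamma\le r_k+(\hat\sigma-\sigma)_++\hat\sigma\Gamma .$$

Finally, $\mathbb E(\hat\sigma-\sigma)_+\le\mathbb E|\hat\sigma^2-\mathbb E\hat\sigma^2|/\sigma\le\sqrt{\tau_4/n}/\sigma$. ∎

For nested models, $g\in\mathcal G_j$ and $f\in\mathcal G_k$, we have

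$$\|f-g\|\le D(f,g)+D(g,f),\qquad D(g,f)\le\|g-g_0\|+r_{\max(j,k)}+\Delta.\tag{3.1}$$

In the next three proofs, we fix $m$ and $g\in\mathcal G_m$ and write $\ell=\|g-g_0\|$. Each proof is completed by taking expectations and then the infimum over $m$ and $g$. For $k\ge m$ we have $T_k(\hat g_k)\le T_k(g)$, so (3.1) gives

$$T_k(\hat g_k)\le\ell+r_k+\Delta,\qquad\|\hat g_k-g\|\le2(\ell+r_k+\Delta).\tag{3.2}$$

*Proof of Theorem 2.1.* The first part follows the argument of Bunea and Wegkamp (2003, Lemma 3.1). If $(\hat m,\hat g)$ minimizes $U$, then by (3.1),

$$\|\hat g-g\|\le T_m(\hat g)+T_{\hat m}(g)\le U(\hat m,\hat g)+U(m,g)\le2U(m,g)\le2(\ell+2r_m+\Delta).$$

Now consider Lepski's estimate. If an index $k\ge m$ fails the test because of some $j>k$, then (3.2) gives $(4+8/\eta)r_j<4(\ell+r_j+\Delta)$. Thus

$$r_{k+1}\le r_j\le\eta(\ell+\Delta)/2 .$$

For infinite sequences $r_k\to\infty$, so $\hat k$ is finite. If $\hat k>m$, we take $k=\hat k-1$ and obtain

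$$\|\hat g-g_0\|\le3\ell+2r_{\hat k}+2\Delta\le(3+\eta)\ell+3\Delta .$$

If $\hat k\le m$, then $\|\hat g-\hat g_m\|\le(4+8/\eta)r_m$, and so $\|\hat g-g_0\|\le3\ell+(6+8/\eta)r_m+2\Delta$. ∎

*Proof of Theorem 2.3(i).* Define $\Delta$ for the single model $\bigcup_k\mathcal G_k$, and put $\ell'=\ell+r+\Delta$. The seminorm $|f|_S=\max_{s\in S}|\langle f,s\rangle|$ agrees with $\|f\|$ on differences of members of the union. Since $T_m(g)\le|Y-g|_S\le\ell'$, we have $\|\hat g_m-g\|\le2\ell'$. It follows that $|Y-\hat g_{\hat k}|_S\le|Y-\hat g_m|_S\le3\ell'$, and hence $\|\hat g_{\hat k}-g\|\le4\ell'$. ∎

*Proof of Theorem 2.4(i).* By (3.2), $\|\hat g_m-g_0\|\le3\ell+2r_m+2\Delta$. As $a\ge1$, we have $r_{\max(m,k)}-ar_k\le r_m$, so (3.1) gives

$$\operatorname{crit}(m)\le3\ell+(3+a)r_m+3\Delta .$$

We keep only the term $k=m$ in $\operatorname{crit}(\hat k)$ and use $\operatorname{crit}(\hat k)\le\operatorname{crit}(m)$. This yields

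$$D(\hat g,\hat g_m)+a\,r_{\hat k}\le3\ell+(3+2a)r_m+3\Delta .$$

If $\hat k\le m$, then $\hat g\in\mathcal G_m$, and

$$\|\hat g-g_0\|\le D(\hat g,\hat g_m)+T_m(\hat g_m)+\|\hat g_m-g_0\|\le7\ell+(6+2a)r_m+6\Delta .$$

If $\hat k>m$, then (3.2) gives

$$\|\hat g-g_0\|\le3\ell+2r_{\hat k}+2\Delta\le(3+6/a)\ell+10r_m+8\Delta.\qquad∎$$

**A random family of linear models.** Following an idea used by Bousquet et al. (2019) and Aamand et al. (2026), we hide the best function of a model by rare spikes that leave the visible averages unchanged. We do this at two levels. The first level is hidden from the fit in a small model, although Step 2 can see it. The second is hidden from the whole procedure. A separate group of design points makes the fit in the large model pay its estimation error.

Fix $M\ge200$ and $n\ge M^{24}$, and set

$$q=\Big\lfloor\frac n{2M^4}\Big\rfloor,\quad d=\lceil M^3\log(2n+1)\rceil,\quad n_0=\Big\lfloor\frac n{3d}\Big\rfloor,\quad p=\frac\sigma{20}\sqrt{\frac dn},\quad\ell=\frac{Mp}{200}.$$

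Then $q\ge n/(4M^4)$, $n_0\ge n/(4d)$ and $p\le\ell$. We use three disjoint parts of the design, and all functions vanish elsewhere.

- A set $H$ consists of blocks $B_{ij}$, $1\le i,j\le M$. Each block is made of $q$ arrays of $M\times M$ points. Put $B_i=\bigcup_jB_{ij}$.
- A set $Q$ consists of $d$ cells of $n_0$ points each.
- There is one further point $x_*$.

Independently for each $i$, draw $\omega_i$ uniformly from $\{1,\dots,M\}$ and put $B_i^*=B_{i\omega_i}$. Form $A_i\subset B_i^*$ by drawing one row from each array of $B_i^*$. Form $A_i'\subset A_i$ by drawing one point from each of these rows. All draws are uniform and independent.

Let $\theta$ be a random function, independent of these sets, with the following independent values. At each point of $H$ it is uniform on $[-R,R]$, where $R=Mn\ell$. On each cell of $Q$ it is constant and uniform on $[-w,w]$, where $w=\sigma/\sqrt{n_0}$. At $x_*$ it equals $L=n(R+w+5\ell)$.

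For a set $E$ of design points, let $e_E=n\mathbf 1_E/|E|$, so that $\|e_E\|=1$. Define

$$h_{ij}=\theta+\ell\,(e_{A_i}-e_{B_i^*}+e_{B_{ij}}),\qquad g^{(i)}=\theta+\ell\,(e_{A_i}-e_{A_i'}).$$

Let $V_i$ be the span of $h_{i1},\dots,h_{iM}$. Let $W$ be the span of all the $h_{ij}$ and of the indicators of the cells of $Q$. The functions $g^{(i)}$ will serve as regression functions. Since $\|g^{(i)}-h_{i\omega_i}\|=\ell$, each $g^{(i)}$ lies within $\ell$ of $V_i\subset W$.

A linear space of dimension $k$ has at most $\sum_{j\le k}2^j\binom nj\le(2n+1)^k$ sign vectors, by the standard bound on the number of faces of a hyperplane arrangement. Therefore $\log|S(V_i)|\le d/M^2$ and $\log|S(W)|\le d/M+d\log3$. For $\mathcal G_1=V_i$ and $\mathcal G_2=W$, this gives

$$r_1+\sigma/\sqrt n\le50p/M,\qquad r_2+\sigma/\sqrt n\le50p.\tag{3.3}$$

The next lemma is a chi-square calculation of the kind found in Ingster and Suslina (2003).

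**Lemma 3.2.** *Let $E$ consist of $q$ groups of equal size, each split into $M$ equal parts. Form $E'$ by drawing one part from each group, uniformly and independently. For Gaussian errors, the law of $\pm\ell(e_{E'}-e_E)+\varepsilon$ is within $1/M$ of the law of $\varepsilon$ in total variation.*

*Proof.* Let $u,u'$ be independent copies of $\ell(e_{E'}-e_E)$. The number $Z$ of groups in which they use the same part is binomial with parameters $q$ and $1/M$. A direct calculation gives

$$\sigma^{-2}\sum_iu(x_i)u'(x_i)=t\,(Z-q/M),\qquad t=\frac{\ell^2n^2M}{\sigma^2q|E|}\le\Big(\frac{\ell n}{\sigma q}\Big)^2 .$$

Since $d\le4M^3\log n\le192M^3n^{1/48}$,

$$\frac{qt^2}M\le\frac{64M^{11}n\ell^4}{\sigma^4}=\frac{64M^{15}d^2}{4000^4\,n}\le M^{21}n^{-23/24}\le M^{-2}.$$

In particular $t\le1$. The chi-square divergence between the two laws satisfies

$$1+\chi^2=\mathbb Ee^{t(Z-q/M)}\le\exp\{(q/M)(e^t-1-t)\}\le\exp(M^{-2}).$$

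The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/M$. ∎

For $f\in W$, define the linear maps

$$\kappa(f)=f(x_*)/L,\qquad f^\circ=f-\kappa(f)\,\theta .$$

A function $f\in V_i$ has a unique expansion $f=\sum_ja_jh_{ij}$. We have $\kappa(f)=\sum_ja_j$, and

$$f^\circ=\ell\Big\{\kappa(f)(e_{A_i}-e_{B_i^*})+\sum_ja_je_{B_{ij}}\Big\}$$

vanishes outside $B_i$. For such $f$, put $\xi(f)=|a_{\omega_i}|/\sum_j|a_j|$. Here and below, $0/0=0$.

We use repeatedly that, if $u$ vanishes outside $E$, then

$$\|u+v\|\ge\|u\|+\|v\|-2\|v\mathbf 1_E\|.\tag{3.4}$$

**Lemma 3.3.** *For $f\in W$ and every $i$,*

$$\|f^\circ\mathbf 1_H\|\ge\ell\,|\kappa(f)|,\tag{3.5}$$

$$\|f-g^{(i)}\|\ge5\ell\,|\kappa(f)-1|+\|f^\circ-\ell(e_{A_i}-e_{A_i'})\|.\tag{3.6}$$

*For $f\in V_i$, real $y,z$, and $\min\{1,2\xi(f)+2/M\}\le\gamma\le1$,*

$$\|f^\circ+\ell(ye_{A_i}+ze_{A_i'})\|\ge(1-\gamma)\,\ell\,\{2|\kappa(f)|+|\kappa(f)+y|+|z|\}.\tag{3.7}$$

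*Proof.* The identity $\langle f^\circ,\mathbf 1_H\rangle=\ell\kappa(f)$ holds for the generators of $W$, and hence on $W$. This gives (3.5).

For (3.6), write $f-g^{(i)}=(\kappa(f)-1)\theta+f^\circ-\ell(e_{A_i}-e_{A_i'})$. The point $x_*$ contributes $|\kappa(f)-1|(R+w+5\ell)$ to the norm, and $|\theta|\le R+w$ at all other points.

For (3.7), we may assume $\gamma<1$. Write $\kappa=\kappa(f)$. Start from $ze_{A_i'}$ and add in turn $(\kappa+y)e_{A_i}$, $-\kappa e_{B_i^*}$ and $\sum_ja_je_{B_{ij}}$. Apply (3.4) with $E=A_i'$, $A_i$ and $B_i^*$, respectively. The norm of the sum is at least

$$|z|+(1-2/M)(|\kappa+y|+|\kappa|)+(1-2\xi(f))\sum_j|a_j|,$$

and $\sum_j|a_j|\ge|\kappa|$. ∎

Let $J$ be uniform on $\{1,\dots,M\}$ and independent of everything above. Write $\mathbb P_0$ for the joint law when $Y=\theta+\varepsilon$. Write $\mathbb P_I$ for the joint law when $Y=g^{(I)}+\varepsilon$, where $I$ is a fixed index or a function of $J$.

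Let $X$ collect $\theta$, the $\omega_i$, the $A_i$, $J$, $Y$ and the auxiliary randomization. It does not contain the $A_i'$. The models and the estimates below are functions of $X$. Lemma 3.2, applied conditionally with $E=A_I$, shows that

$$|\mathbb E_I\phi(X)-\mathbb E_0\phi(X)|\le1/M\qquad\text{whenever }0\le\phi\le1.\tag{3.8}$$

**Lemma 3.4.** *Auxiliary randomization is allowed in both of the following statements.*

*(a) If $f\in V_i$ is computed from $V_i$ and $Y$, then $\mathbb E_0\xi(f)\le3/M$.*

*(b) If $f\in W$ is computed from $W$ and $Y$, then $\mathbb P_0\{\|f^\circ\mathbf 1_Q\|<p\,|\kappa(f)|\}\le2^{-d}$.*

*Proof.* (a) Put $u=\ell(e_{A_i}-e_{B_i^*})$ and $z=\theta+u$. Then $h_{ij}=z+\ell e_{B_{ij}}$. Given the randomization, the coefficients of $f$ are therefore functions of

$$(z,Y)=(z,\;z-u+\varepsilon).$$

Condition on $\omega_i$. Given $u$, the laws of $\theta+u$ and $\theta$ differ in total variation by at most $n\|u\|/(2R)\le1/M$. So the law of $(z,Y)$ is within $1/M$ of that of $(\theta,\theta-u+\varepsilon)$. By Lemma 3.2 with $E=B_i^*$, the latter is within $1/M$ of the law of $(\theta,\theta+\varepsilon)$, which does not depend on $\omega_i$. For coefficients independent of $\omega_i$, the mean of $\xi$ is at most $1/M$. Since $0\le\xi\le1$, the claim follows.

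(b) The space $W$ does not depend on the vector $\vartheta\in[-w,w]^d$ of values of $\theta$ on $Q$. Condition on $W$, the randomization, the observations outside $Q$, and the deviations of $Y$ from its cell means in $Q$. Then $\vartheta$ is still uniform, and $f$ is a function of the vector $y$ of cell means. Given $\vartheta$, this vector has the $N(\vartheta,w^2I_d)$ density $\varphi_\vartheta$.

On the event in question, $\kappa(f)\ne0$. Since $p\le(n_0/n)\,wd/10$, the vector $\vartheta$ then lies in the $\ell_1$ ball of radius $wd/10$ around the cell values of $f/\kappa(f)$. This ball has volume $(2wd/10)^d/d!$. The probability is therefore at most

$$\frac{(2wd/10)^d}{d!\,(2w)^d}\int\max_{\vartheta\in[-w,w]^d}\varphi_\vartheta(y)\,dy\le\Big(\frac e{10}\Big)^d\Big(1+\sqrt{2/\pi}\Big)^d\le2^{-d}.\qquad∎$$

*Proof of Theorem 2.2.* Take $\mathcal G_1=V_J$ and $\mathcal G_2=W$, and let $J'$ be the cyclic successor of $J$. We compare the regression functions $g^{(J)}$ and $g^{(J')}$. Under the first, weight on the large fit incurs an unnecessary estimation error. Under the second, weight on the small fit incurs a factor 5.

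Write $\hat g=t_1\hat f_1+t_2\hat f_2$, and put

$$\alpha=t_1\kappa(\hat f_1),\qquad\beta=t_2\kappa(\hat f_2),\qquad\lambda=\min\{1,|1-\alpha|\},$$

$$\zeta=\frac{\|\hat f_2^\circ\mathbf 1_{B_J\cup B_{J'}}\|}{\|\hat f_2^\circ\mathbf 1_H\|},\qquad\gamma=\min\{1,\;2\xi(\hat f_1)+2\zeta+2/M\}.$$

Under $\mathbb P_0$, the function $\hat f_2^\circ$ is independent of $J$, so $\mathbb E_0\zeta\le2/M$. With Lemma 3.4(a), this gives $\mathbb E_0\gamma\le12/M$. By Lemma 3.4(b), the event $\Omega=\{\|\hat f_2^\circ\mathbf 1_Q\|\ge p|\kappa(\hat f_2)|\}$ satisfies $\mathbb P_0(\Omega^c)\le1/M$.

For $I\in\{J,J'\}$, the function $u_I=t_1\hat f_1^\circ-\ell(e_{A_I}-e_{A_I'})$ vanishes outside $B_J\cup B_{J'}$. By (3.7) with $(y,z)=(-1,1)$,

$$\|u_J\|\ge(1-\gamma)\ell\,c_J,\qquad c_J=2|\alpha|+|1-\alpha|+1 .$$

The two terms of $u_{J'}$ have disjoint supports, and $\|e_{A_I}-e_{A_I'}\|=2-2/M$. So (3.7) with $y=z=0$ gives

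$$\|u_{J'}\|\ge(1-\gamma)\ell\,c_{J'},\qquad c_{J'}=3|\alpha|+2 .$$

We now apply (3.6) to $\hat g$. On $H$ we use (3.4) and (3.5), or simply drop the contribution of $H$ if $\gamma=1$. On $Q$ we use the definition of $\Omega$. This gives

$$\begin{aligned}\|\hat g-g^{(I)}\|&\ge5\ell|\alpha+\beta-1|+\|u_I+t_2\hat f_2^\circ\mathbf 1_H\|+\|t_2\hat f_2^\circ\mathbf 1_Q\|\\&\ge5\ell|\alpha+\beta-1|+(1-\gamma)\ell\,(c_I+|\beta|)+p|\beta|\mathbf 1_\Omega\\&\ge(1-\gamma)\ell\,(c_I+|1-\alpha|)+p|1-\alpha|\mathbf 1_\Omega .\end{aligned}$$

The last step uses $|\beta|\ge|1-\alpha|-|\alpha+\beta-1|$ and $p\le\ell$. Since $|\alpha|+|1-\alpha|\ge1$ and $|\alpha|\ge1-\lambda$, we conclude that

$$\|\hat g-g^{(J)}\|\ge3(1-\gamma)\ell+p\lambda\mathbf 1_\Omega,\qquad\|\hat g-g^{(J')}\|\ge(1-\gamma)(5-2\lambda)\ell .$$

The right-hand sides are functions of $X$, with values in $[0,4\ell]$ and $[0,5\ell]$, respectively. Put $\bar\lambda=\mathbb E_0\lambda$. By (3.8),

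$$\mathbb E_J\|\hat g-g^{(J)}\|\ge3\ell+p\bar\lambda-\frac{41\ell}M,\qquad\mathbb E_{J'}\|\hat g-g^{(J')}\|\ge\Big(5-2\bar\lambda-\frac{65}M\Big)\ell .$$

For every realization of the construction, $b_1\le\ell$ when $g_0=g^{(J)}$, and $b_2\le\ell$ when $g_0=g^{(J')}$. We average (2.1) over the construction and use (3.3) and $C\le3+1/M$. The result is

$$\frac{50Kp}M\ge p\bar\lambda-\frac{42\ell}M=(\bar\lambda-0.21)\,p,\qquad50Kp\ge\Big(2-2\bar\lambda-\frac{66}M\Big)\frac{Mp}{200}.$$

If $\bar\lambda\ge1/2$, the first inequality gives $K\ge M/200$. Otherwise the second gives $K\ge0.67M/10^4\ge M/15000$. ∎

*Proof of Theorem 2.3(ii).* Use the same construction with $M=N^2$ and $n=M^{24}$, and take $\mathcal G_i=V_i$ for $i\le N$. Write $\hat g=\sum_{i\le N}t_i\hat f_i$, and put

$$\gamma=\min\Big\{1,\;2\sum_{i\le N}\xi(\hat f_i)+\frac2M\Big\},\qquad\zeta_I=\min\Big\{1,\;\frac{2\|\hat g^\circ\mathbf 1_{B_I}\|}{\|\hat g^\circ\|}\Big\}.$$

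Then $\sum_{I\le N}\zeta_I\le2$, and $\mathbb E_0\gamma\le8/N$ by Lemma 3.4(a). The $\hat f_i^\circ$ have disjoint supports, so (3.7) gives $\|\hat g^\circ\|\ge3(1-\gamma)\ell|\kappa(\hat g)|$. By (3.6) and (3.4), for every $I\le N$,

$$\begin{aligned}\|\hat g-g^{(I)}\|&\ge5\ell|\kappa(\hat g)-1|+(1-\gamma)(1-\zeta_I)\,\ell\,\{2+3|\kappa(\hat g)|\}\\&\ge5\ell(1-\gamma)(1-\zeta_I).\end{aligned}$$

We average over $I$ and apply (3.8) to obtain

$$\frac1N\sum_{I\le N}\mathbb E_I\|\hat g-g^{(I)}\|\ge5\ell\,(1-11/N).$$

All the models lie in $W$. By (2.2) and (3.3), the left-hand side is therefore at most $C\ell+50Kp=(C+10^4K/M)\ell$. Letting $N\to\infty$ gives $C\ge5$. ∎

**Three examples.** The notation of the preceding construction is no longer in force, except that $e_i=e_{\{x_i\}}$.

*Proof of Theorem 2.4(ii).* The problem is unchanged by a common rescaling of $\sigma$, $g_0$ and the models, so we may choose $\sigma$. A finite sequence of models can be made infinite by repeating the last model and its fit, which does not change $\hat g$. We write $\approx$ for equality up to terms that tend to zero in probability, uniformly in the indices involved. Unless stated otherwise, claims about minimizers hold with probability tending to one.

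Fix $0<\delta<1/10$ and numbers $\delta/2\le\delta_1<\delta_2<\dots<\delta$. Put $\beta=2-3\delta$ and

$$w_k=\delta_ke_1+\beta e_2\quad(k\text{ even}),\qquad w_k=\delta_ke_1+\beta e_3\quad(k\text{ odd}).$$

In the first two examples, $g_0=e_1$. Let $D_0$ denote $D$ with $Y$ replaced by $e_1$. For $f\in\{0,w_1,\dots,w_{k-1}\}$, the value of $D_0(w_k,f)$ is $1-\delta_k$ or $\beta-1+\delta_k$. For these $f$ and all $k$, we thus have

$$D_0(w_k,f)\le1-\delta/2,\qquad D_0(0,w_k)=1,\qquad D_0(w_k,w_{k+1})=1-\delta_k+\beta\ge3-4\delta.\tag{3.9}$$

So each $w_k$ is preferred to its predecessors, but does badly against its successor.

*Example 1: $C\ge7$ is necessary for every $a$.* Let $n=4$ and $\sigma\to0$, so that $D\approx D_0$. Put

$$c=\delta e_1+\beta(e_2+e_3+e_4),\qquad\mathcal G_1=\{c\},\qquad\mathcal G_k=\{c,0,w_1,\dots,w_k\}\quad(k\ge2).$$

We have $D_0(w_k,c)=1-\delta_k$ and $D_0(c,w_k)=3-5\delta$. Together with (3.9), this shows that $\hat g_k=w_k$ for all $k\ge2$.

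Since $|S(\mathcal G_k)|\le81$, we have $r_{k+1}-r_k\le2\sigma$. Comparing each fit with its successor, we find

$$\operatorname{crit}(1)\le3-5\delta+o_P(1),\qquad\inf_{m\ge2}\operatorname{crit}(m)\ge3-4\delta-o_P(1).$$

Hence $\hat g=c$, and the loss is $1-\delta+3\beta=7-10\delta$. On the other hand, $b_2\le1$ and $r_2+\sigma/\sqrt n\to0$. As $\delta$ is arbitrary, (2.1) requires $C\ge7$.

*Example 2: $C\ge3+6/a$ is necessary for $1\le a\le3/2$.* Let $N\to\infty$ through powers of 2, and put $t=\lfloor\log_3N\rfloor$ and $n=3+t+N$. The design consists of $x_1,x_2,x_3$, a set $P$ of $t$ auxiliary points, and $N$ further points. Let $v_1,\dots,v_N$ be orthogonal $\pm1$ vectors on these last $N$ points, extended by zero. Put

$$\nu=\frac{3-6\delta}a,\qquad\sigma=\nu\sqrt{\frac n{2\log N}},\qquad Z_i=\langle\varepsilon,v_i\rangle .$$

The $Z_i$ are i.i.d. Gaussian, and $\max_iZ_i\approx\max_i|Z_i|\approx\nu$. The errors at the first $3+t$ points contribute $o_P(1)$ to every value of $D$.

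We first raise the penalty in small steps. Fix an integer $J\ge1+3/\delta$. For $k\le J$, let $t_k=\lfloor t(k-1)^2/(J-1)^2\rfloor$, and let $\mathcal Q_k$ consist of the indicators of all subsets of the first $t_k$ points of $P$. Define

$$\mathcal G_k=\{0,w_1,\dots,w_k\}+\mathcal Q_k,\qquad k\le J .$$

Then $3^{t_k}\le|S(\mathcal G_k)|\le27\cdot3^{t_k}$, so $r_k\to\nu(k-1)/(J-1)$.

The last model adds functions that fit the noise. Put $\Lambda=1+\nu-\delta$, and note that $\Lambda/2<\beta$. Let

$$c_i=\delta e_1+\tfrac\Lambda2(e_2+e_3)+2\cdot\mathbf 1_P+(\Lambda+i/N^2)\,v_i,\qquad\mathcal G_{J+1}=\mathcal G_J\cup\{c_1,\dots,c_N\}.$$

For $j<i$, we have $\operatorname{sgn}(c_i-c_j)=v_i$. For $f\in\mathcal G_J$, the vector $\operatorname{sgn}(c_i-f)$ agrees with $\mathbf 1_P+v_i$ outside $\{x_1,x_2,x_3\}$. Thus $N/3\le|S(\mathcal G_{J+1})|\le83N$, and $r_{J+1}\to\nu$.

The components on $P$ change $D$ by $o_P(1)$ only, and we omit them from the notation. By (3.9), $\hat g_k=w_k$ for $k\le J$. For the last model, direct calculation gives

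$$\begin{aligned}D(0,c_i)&\approx|1+Z_i|,&D(w_k,c_i)&\approx|1-\delta_k+\beta+Z_i|,\\D(c_i,0)&\approx|\Lambda+\nu-Z_i|,&D(c_i,w_k)&\approx|\nu-Z_i|,\\D(c_i,c_j)&\approx|\Lambda-Z_i|\quad(j<i),&D(c_i,c_j)&\approx|Z_j|\quad(j>i).\end{aligned}$$

If $i^*$ maximizes $Z_i$, then $T_{J+1}(c_{i^*})\approx\Lambda$. Every $f\in\mathcal G_J$ has $T_{J+1}(f)\ge D(f,c_{i^*})\ge\Lambda+\delta-o_P(1)$. Therefore $\hat g_{J+1}=c_i$ for some $i$, and the formula for $D(c_i,0)$ forces $Z_i\approx\nu$. It follows that

$$\operatorname{crit}(J+1)\le a\nu+o_P(1)=3-6\delta+o_P(1).$$

For $m\le J$, we have $D(\hat g_m,\hat g_{m+1})\ge3-4\delta-o_P(1)$ and $a(r_{m+1}-r_m)\le\delta+o(1)$. So $\operatorname{crit}(m)\ge3-5\delta-o_P(1)$. The last model is selected, and

$$\|\hat g-g_0\|\approx1-\delta+2\Lambda=3+2\nu-3\delta .$$

Here $b_1\le1$ and $r_1+\sigma/\sqrt n\to0$. As $\delta$ is arbitrary, (2.1) requires $C\ge3+6/a$.

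*Example 3: no finite $C$ is possible for $a<1$.* Let $n=1+N$, with $v_i$ and $Z_i$ defined as above on the last $N$ points. Take $\sigma=\sqrt{n/(2\log N)}$ and $g_0=0$. Fix $\gamma>0$ with $2\gamma<\min(a,1-a)$. For $i<N$, put

$$c=\gamma(e_1+v_N),\qquad f_i=\gamma(i/N)\,v_i,\qquad u_i=(3+i/N)\,v_i .$$

Let $\mathcal G_1=\{c\}$, $\mathcal G_2=\{c,0\}$ and $\mathcal G_3=\mathcal G_2\cup\{f_i,u_i:i<N\}$. On the last $N$ points, these functions have distinct amplitudes. There, the sign of a nonzero difference is $\pm v_j$, where $v_j$ belongs to the function with the larger amplitude. Hence $N\le|S(\mathcal G_3)|\le6N+1$ and $r_3\to1$, while $r_1,r_2\to0$.

Let $i^*$ maximize $|Z_i|$ over $i<N$. We work on the event $Z_{i^*}>0$, which has probability $1/2$. On this event, $Z_{i^*}\approx1$ and $Z_N\approx0$.

For $f\in\mathcal G_3$, the value of $D(f_{i^*},f)$ is $|Z_{i^*}-\gamma i^*/n|$, or $|Z_j|$ for some $j\ne i^*$, or $o_P(1)$. Thus $T_3(f_{i^*})<Z_{i^*}$. For the other members of $\mathcal G_3$, we have

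$$D(0,u_{i^*})=D(f_j,u_{i^*})=Z_{i^*}\ \ (j\ne i^*),\qquad D(c,u_{i^*})\approx1+\gamma,\qquad D(u_j,0)\ge2-o_P(1).$$

So $\hat g_3=f_{i^*}$. Also $\hat g_2=0$, because $D(0,c)\approx0$ and $D(c,0)\approx2\gamma$. Since $D(c,f_{i^*})\approx2\gamma$ and $D(0,f_{i^*})\approx1$,

$$\operatorname{crit}(1)\le2\gamma+o_P(1),\qquad\operatorname{crit}(2)\ge1-a-o_P(1),\qquad\operatorname{crit}(3)\ge a-o(1).$$

Hence $\hat g=c$ with probability at least $1/2-o(1)$, and the risk is at least $\gamma-o(1)$. But $b_2=0$ and $r_2+\sigma/\sqrt n\to0$, so for any given $C$ and $K$, inequality (2.1) fails for large $N$. ∎
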